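\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
}

\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathbb{S}^L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[An Identifiability Threshold for LLS Models]
      {Linear Latent Structure Analysis:
       An Identifiability Threshold for Every Latent Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear latent structure (LLS) model is a mixture of independent
distributions of $J$ categorical variables whose mixing distribution spans a
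$K$-dimensional subspace. Kovtun, Akushevich, Manton and Tolley showed that the
subspace is almost surely identifiable for $K$ up to about half of the
available dimension. We fix an arbitrary latent distribution, let only its
linear embedding be generic, and ask when the subspace is identifiable among
all mixing distributions.

For binary variables, let $c=J-K+1$, and let $s$ be the least codimension of a
subspace whose orthogonal transformations preserve the standardized latent
moments of order up to $c$. The model is almost surely identifiable if
$\binom{c+1}{2}+cs>J$. It is almost surely not identifiable if
$\binom{c+1}{2}+cs<J$, provided that the latent support lies on no algebraic
hypersurface of degree at most $J$. The case $s=0$ is the Ledermann bound of
factor analysis. The result extends to polytomous variables, with fewer moments
entering the sufficient condition.
\end{abstract}

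\maketitle

\section{Introduction}
\label{sec:Introduction}

We study how large the dimension of a linear latent structure (LLS) model can
be before identifiability is lost, and we do so separately for each
distribution of the latent variables. The answer depends on that distribution
through one integer, the number of directions in which it fails to be
rotationally symmetric.

LLS models were introduced by \citet{KAMT} as successors of the Grade of
Membership model \citep{Woodbury}. They describe $J$ categorical variables,
with $L_1,\dots,L_J$ values, by a mixture of independent distributions. The
mixing distribution is only required to lie in a subspace of dimension $K$. The
main theorem of that article (theorem 4.4 of the arXiv version) states that the
model is almost surely identifiable if
\begin{equation}
\label{eq:Old}
K\le \frac{|L|-J}{2}-\max L_j+\frac52,\qquad |L|=L_1+\dots+L_J .
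\end{equation}

The proof of (\ref{eq:Old}) completes a covariance matrix with unobserved
diagonal blocks, much as \citet{AR} do in factor analysis. For binary variables
such completion is known to go further. A generic $J\times J$ covariance matrix
of rank $m$ is determined by its off-diagonal entries when
$\binom{J-m+1}{2}>J$. This is the bound of \citet{Ledermann}, proved locally by
\citet{Shapiro} and globally by \citet{BtB}. It is the strongest earlier result
we know that applies to an unrestricted latent distribution. Noise with a block
structure is studied by \citet{Stanton}.

It has been understood since \citet{Reiersol} that non-normality helps to
identify linear latent structures. Factor analysis with higher moments usually
takes the factors to be independent \citep{Mooijaart,BR,AS}, and the results of
\citet{AMR} take the number of latent classes to be finite and known. Neither
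restriction is available in LLS analysis. With finitely many variables an
unrestricted mixing distribution is itself not identifiable \citep{KAY}. Under
nonlinear links such as the logistic one, even the loadings are almost never
identifiable \citep{CuiXu}.

Our result is as follows. Let $c=|L|-J-K+1$ be the codimension of the model.
Standardize the latent vector, and let $s_r$ be the least codimension of a
subspace whose orthogonal transformations preserve its moments of order up to
$r$. Put
\begin{equation}
\label{eq:Chi}
\chi_r=\binom{c+1}{2}+c\,s_r-\sum_{j=1}^J\binom{L_j}{2}.
\end{equation}
For binary variables, \emph{every} latent distribution with $\chi_c>0$ gives an
identifiable model for almost all loadings (theorem \ref{th:Ident}). If
$\chi_c<0$ and the latent support is not too thin, the model is not
identifiable for almost all loadings (theorem \ref{th:NonIdent}). Thus each
non-spherical direction adds exactly $c$ to Ledermann's count. For polytomous
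variables the second statement is unchanged when $c\ge\max L_j-1$. The first
holds for $c\ge2\max L_j-1$, with $\chi_r$ in place of $\chi_c$, where $r$ is
about $c/(\max L_j-1)$.

No genericity is asked of the latent moments. This matters because Dirichlet,
symmetric and product distributions, when the dimension is large, have moments
in a null set, about which a statement on generic moments says nothing. The
main step of the proof shows that a second subspace can fit the data only if
the latent moments have a rotational symmetry.

Section \ref{sec:Models} fixes the notation, and section \ref{sec:Moments}
studies symmetries of the latent moments. Sections \ref{sec:Ident} and
\ref{sec:NonIdent} prove the two halves of the result. Section
\ref{sec:Examples} computes the threshold for common distributions, and section
\ref{sec:Discussion} comments on the result and on what is left open.


\section{LLS models}
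\label{sec:Models}

Let $X_1,\dots,X_J$ be categorical variables, called \emph{items}, with
$X_j\in\{1,\dots,L_j\}$ and $L_j\ge2$. An independent distribution is described
by the numbers $\beta_{jl}=\Prob(X_j=l)$, which range over a polyhedron
$\SL\subset\R^{|L|}$. An LLS model is defined by two assumptions.

\begin{enumerate}
\item[(G1)] \emph{There is a random point $B$ of $\SL$ such that
$\Prob(X=\ell)=\Expec\prod_jB_{j\ell_j}$ for every response pattern $\ell$.}
\item[(G2)] \emph{The support of $B$ spans a linear subspace $Q$ of dimension
$K$.}
\end{enumerate}

We drop the redundant coordinates $\beta_{jL_j}$ and put
\[
\begin{gathered}
d_j=L_j-1,\qquad d=\max_j d_j,\qquad n=\sum_jd_j=|L|-J,\\
m=K-1,\qquad c=n-m,\qquad \Delta=\sum_j\binom{d_j+1}{2}.
\end{gathered}
\]
We assume $m\ge1$ and $c\ge1$. Now $\SL$ is a polytope with nonempty interior
in $\R^n=E_1\oplus\dots\oplus E_J$, where $\dim E_j=d_j$, and $Q$ becomes an
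affine subspace of dimension $m$. The symmetric block-diagonal matrices form a
space of dimension $\Delta$. For a set $F$ of items, $E_F$, $n_F$ and
$\Delta_F$ denote the corresponding partial sums. A subscript $F$ on a matrix
selects its rows in $E_F$, or its diagonal blocks if it is block-diagonal.

Every $B$ satisfying (G2) can be written as
\[
B=a+\Lambda G,
\]
where $a=\Expec B$, the $n\times m$ matrix $\Lambda$ of \emph{loadings} has
rank $m$, and $G$ is a bounded random vector in $\R^m$ with mean zero and
identity covariance. We call the law of any such $G$ a \emph{latent
distribution}. Given $G$, a pair $(a,\Lambda)$ is \emph{admissible} if
$\Lambda$ has rank $m$ and the support of $a+\Lambda G$ lies in the interior of
$\SL$. Admissible pairs form a nonempty open set, and ``almost all'' refers to
Lebesgue measure on it.

Knowing the distribution of $X$ is equivalent to knowing $a$ and the
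\emph{observed moments}
\[
\Expec\prod_{j\in S}\ip{\xi_j}{B-a},\qquad
S\subset\{1,\dots,J\},\quad \xi_j\in E_j .
\]

A \emph{rival} is an affine subspace of dimension $m$, other than
$a+\im\Lambda$, that carries a mixing distribution giving the same distribution
of $X$. The model is \emph{identifiable} if it has no rival. The mixing
distribution on a rival is arbitrary and need not span it. Hence an
identifiable model also determines $K$ as the least dimension compatible with
the data.


\section{Moments of the latent distribution}
\label{sec:Moments}

Let $f_t(\theta)=\Expec\ip{\theta}{G}^t$ for $\theta\in\R^m$. A subspace
$T\subset\R^m$ is \emph{$r$-spherical} if $f_1,\dots,f_r$ are invariant under
all orthogonal maps that fix $T^\perp$ pointwise. Subspaces of an $r$-spherical
subspace are $r$-spherical. Define
\[
s_r=m-\max\{\dim T:\ T\text{ is $r$-spherical}\}.
\]
Then $0=s_1=s_2\le s_3\le\dots\le m$, and these numbers do not depend on how
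$G$ was standardized.

\begin{lemma}
\label{lm:Finite}
Consider the $r$-spherical subspaces of dimension at least $2$. If two of them
share a nonzero vector, their sum is $r$-spherical. Only finitely many of them
are maximal.
\end{lemma}

\begin{proof}
Let $f=f_1+\dots+f_r$ and $\dim T\ge2$. Spheres in $T$ are connected, so $T$ is
$r$-spherical if and only if
$\ip{u}{\theta}\,\partial_vf=\ip{v}{\theta}\,\partial_uf$ for all $u,v\in T$.
By unique factorization, this means that there is a polynomial $\alpha$ with
\begin{equation}
\label{eq:Alpha}
\partial_vf(\theta)=\alpha(\theta)\ip{v}{\theta}\qquad\text{for all }v\in T.
\end{equation}
For a given $\alpha$, the vectors $v$ satisfying this identity form a subspace,
and any nonzero one determines $\alpha$. This proves the first claim.

Given $\theta$, choose $0\ne v\in T$ orthogonal to $\theta$. Differentiating
(\ref{eq:Alpha}) gives $\nabla^2f(\theta)\,v=\alpha(\theta)v$. So $\alpha$ is a
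root, in the domain $\R[\theta]$, of the characteristic polynomial of
$\nabla^2f$. There are at most $m$ such roots.
\end{proof}

We count parameters by transcendence degrees. Let $\F$ be the countable field
generated by the moments of $G$ and by the entries of fixed bases of the
maximal subspaces in lemma \ref{lm:Finite}, for all $r$. For real arrays $x$
and $y$, let $\td(x\mid y)$ be the transcendence degree of $\F(x,y)$ over
$\F(y)$. A subspace is represented by its reduced echelon basis. We use two
standard facts. First, $\td(x,y)=\td(y)+\td(x\mid y)$. Second, $\td(x\mid y)$
is at most the dimension of any semialgebraic set that is defined over $\F(y)$
and contains $x$ \citep{BCR}.

An array is \emph{generic over $y$} if its entries are algebraically
independent over $\F(y)$, and \emph{generic} if they are so over $\F$. Since
$\F$ is countable, almost every $\Lambda$ is generic.

For vectors $x_j\in\R^m$ indexed by a set $S$, put
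\[
M(x_S)=\Expec\Big(G\prod_{j\in S}\ip{x_j}{G}\Big).
\]
This is symmetric and multilinear, with coefficients in $\F$. We have $M(x)=x$
and $\nabla f_t(\theta)=tM(\theta,\dots,\theta)$, with $t-1$ arguments. The
next lemma is a moment version of the characterization of spherical
distributions by linear regressions \citep{Eaton}.

\begin{lemma}
\label{lm:Regression}
Let $\dim T\ge r\ge2$, and let $(x_1,\dots,x_{r-1})$ be generic over $T$. If
\[
M(x_1,\dots,x_i)\in T^\perp+\Span(x_1,\dots,x_i)\qquad(1\le i\le r-1),
\]
then $T$ is $r$-spherical.
\end{lemma}

\begin{proof}
Let a bar denote orthogonal projection onto $T$. The hypothesis gives
$\bar x_1\wedge\dots\wedge\bar x_i\wedge\overline{M(x_1,\dots,x_i)}=0$. This is
a polynomial relation over $\F(T)$, so it holds identically. Substitute
$x_1=\theta$ and $x_j=\theta+\epsilon y_j$ for $j\ge2$, divide by
$\epsilon^{i-1}$, and let $\epsilon\to0$. For all $y_2,\dots,y_i$ we get
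\[
\bar\theta\wedge\bar y_2\wedge\dots\wedge\bar y_i\wedge
\overline{\nabla f_{i+1}(\theta)}=0 .
\]
Since $\dim T\ge i+1$, the vectors $\bar\theta$ and
$\overline{\nabla f_{i+1}(\theta)}$ are linearly dependent for every $\theta$.
Hence $f_{i+1}$ is constant on the spheres obtained by rotating $\bar\theta$ in
$T$.
\end{proof}

For a fixed $r$ and vectors $x_j$, $j\in A$, put
\[
W(A)=\Span\{M(x_S):\ S\subset A,\ 1\le|S|\le r-1\}.
\]
This space contains every $x_j$, $j\in A$. If it is not much larger than their
span, the moments have a symmetry.

\begin{lemma}
\label{lm:Growth}
Let $r\ge3$, $q\ge0$ and $|A|=p=q+r-1$, and let $x_A$ be generic. If
$\dim W(A)\le p+q\le m-r$, then $W(A)^\perp$ is $r$-spherical.
\end{lemma}

\begin{proof}
Extend $x_A$ to an infinite generic sequence. By genericity, $\dim W(C)-|C|$
depends only on $|C|$; call it $\phi(|C|)$. For $|C|\le p$ the space $W(C)$ is
proper, so it contains no $x_j$ with $j\notin C$. Therefore
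$0=\phi(0)\le\dots\le\phi(p)\le q$. There are $q+1$ steps from $r-2$ to $p$, so
$\phi(i+1)=\phi(i)$ for some $i$ with $r-2\le i<p$. This says that
\begin{equation}
\label{eq:Stall}
W(C\cup\{j\})=W(C)+\R x_j\qquad\text{whenever }|C|=i,\ j\notin C.
\end{equation}

Take $C\subset A$ with $|C|=i$, and a set $S$ disjoint from $A$ with
$1\le|S|\le r-1$. Work modulo $\Span(x_{C\cup S})$. By (\ref{eq:Stall}),
exchanging one element at a time, all subsets of $C\cup S$ of size $i$ or $i+1$
have the same space $W$. One of them contains $S$, because $|S|\le i+1$. Hence
\[
M(x_S)\in W(C)+\Span(x_{C\cup S})\subset W(A)+\Span(x_S).
\]
The vectors with indices outside $A$ are generic over $T=W(A)^\perp$, and
$\dim T\ge r$. So lemma \ref{lm:Regression} applies.
\end{proof}


\section{Identifiability of LLS models}
\label{sec:Ident}

In this section $\Lambda$ is generic and $c\ge d$. Put $U=\im\Lambda$ and
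$N=\ker\Lambda^\top$, so $\dim N=c$. Any $m$ rows of $\Lambda$ are independent,
and therefore $U\cap E_j=0$ for all $j$. Let $x_j\in\R^m$ be the first row of
$\Lambda_j$.

Suppose that there is a rival. Let $B'$ be a mixing vector on it that gives the
same distribution of $X$, and let $\Sigma'$ be the covariance matrix of $B'$.
Then $\Sigma'$ has rank at most $m$, and $\im\Sigma'\ne U$. The observed
moments of order two agree, so
\[
D=\Lambda\Lambda^\top-\Sigma'
\]
is a nonzero block-diagonal matrix. Let $w_j$ be the rank of $D_j$, and let
$w=\sum w_j$.

The matrix $D$ vanishes on $N_0=N\cap\ker\Sigma'$. If $N_0$ were all of $N$,
then $\im D_j\subset U\cap E_j=0$ for all $j$, which is false. So
$k=\dim N_0<c$. Choose any subspace $N'$ of dimension $c$ with
$N_0\subset N'\subset\ker\Sigma'$, and put
\[
h=c-k\ge1,\qquad P=\Lambda^\top N'\subset\R^m .
\]
Then $N\cap N'=N_0$ and $\dim P=h$. Every $b\in N'$ satisfies
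\begin{align}
\Lambda\Lambda^\top b&=Db, \label{eq:R1}\\
\ip{\Lambda^\top b}{M(x_S)}&=0\quad\text{if $b_j=0$ for all $j\in S$.}
\label{eq:R2}
\end{align}
Indeed, the left side of (\ref{eq:R2}) is
$\Expec\big(\ip{b}{B-a}\prod_{j\in S}(B-a)_{j1}\big)$. As $b$ involves no item
of $S$, this is a sum of observed moments. It can therefore be computed from
$B'$, and $\ip{b}{B'-a}=0$ almost surely.

We shall show that $P$ is spherical, and then count parameters.

\begin{lemma}
\label{lm:Rank}
We have $w\ge2h$ and $k\le2d-2$.
\end{lemma}

\begin{proof}
The quadratic form $D$ is positive definite on a complement of $N_0$ in $N'$,
and negative definite on a complement of $N_0$ in $N$. Hence $w\ge2h$.

Next, $\td(\im D)\le\sum w_j(d_j-w_j)\le(d-1)w$. Since $N_0\perp\im D$, we have
$\td(N_0\mid\im D)\le k(n-w-k)$. Since $\Lambda^\top N_0=0$, we have
$\td(\Lambda\mid N_0)\le(n-k)m$. The three bounds add up to at least
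$\td(\Lambda)=nm$, which gives $k(w-h)\le(d-1)w$. Finally, $w-h\ge w/2$.
\end{proof}

\begin{remark}
\label{rm:Old}
Since $h\le m$, a rival requires $c\le m+2d-2$. The opposite inequality is
exactly (\ref{eq:Old}), so the theorem of \citet{KAMT} is recovered at this
point. The moments of $G$ have played no part so far.
\end{remark}

Let $H$ be an $n\times h$ matrix whose columns span a complement of $N_0$ in
$N'$, and put $V=\Lambda^\top H$. The columns of $V$ are a basis of $P$, and
(\ref{eq:R1}) gives
\begin{equation}
\label{eq:HV}
\Lambda V=DH,\qquad V^\top V=H^\top DH .
\end{equation}
By a change of basis we can prescribe some $h\times h$ submatrix of $H$, and we
take it generic over $\Lambda$. Thus $\td(\Lambda,H)\ge nm+h^2$.

Fix $h$ independent rows of $\Lambda V=DH$. Call an item \emph{free} if it
contains none of these rows. At least $J-h$ items are free. Put
\[
\delta=\Delta-\binom{h+1}{2}.
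\]
The next lemma says that, apart from the relations $\Lambda_FV=D_FH_F$, the
data attached to the free items satisfy at most $\delta$ independent
conditions.

\begin{lemma}
\label{lm:Budget}
For every set $F$ of free items,
\[
\td(V,\Lambda_F,H_F,D_F)\ge hm+n_Fm+\Delta_F-\delta .
\]
In particular $\delta\ge0$.
\end{lemma}

\begin{proof}
Let $C$ be the set of the remaining items, and regard $V,\Lambda_F,H_F,D_F$ as
given. By (\ref{eq:HV}), the matrix $H_C^\top D_CH_C$ is then known. Since
$D_CH_C$ has rank $h$, the differential of $H_C\mapsto H_C^\top D_CH_C$ maps
onto the symmetric matrices. So $(H_C,D_C)$ adds at most
$n_Ch+\Delta_C-\binom{h+1}{2}$ to the transcendence degree.

After that, $\Lambda_CV=D_CH_C$ and
$\Lambda_C^\top H_C=V-\Lambda_F^\top H_F$ are known. Both $V$ and $H_C$ have
rank $h$, so $\Lambda_C$ adds at most $(n_C-h)(m-h)$. Therefore
\[
nm+h^2\le\td(V,\Lambda_F,H_F,D_F)+n_Cm-hm+h^2+\Delta_C-\binom{h+1}{2},
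\]
which is the claim. For the last statement take $F=\emptyset$.
\end{proof}

\begin{lemma}
\label{lm:Binary}
If all items are binary and $c\ge3$, then $P$ is $c$-spherical.
\end{lemma}

\begin{proof}
Here $k=0$ by lemma \ref{lm:Rank}, so $h=c$. Also $\Delta=n$, and the set $F$
of all free items has $m$ elements. Put $\omega_j=(x_j,H_j,D_j)$. By lemma
\ref{lm:Budget} and $\td(V)\le cm$,
\begin{equation}
\label{eq:BinaryCount}
\td(\omega_F\mid V)\ge m^2+m-n+\binom{c+1}{2}=m^2+\binom c2 .
\end{equation}

We have $x_j^\top V=D_jH_j$. If $D_j=0$, then $x_j\perp P$, so
$\td(\omega_j\mid V)\le(m-c)+c=m$. If $D_j\ne0$, then $H_j$ is a rational
function of $V$, $x_j$ and $D_j$, so $\td(\omega_j\mid V)\le m+1$. Adjoin the
$m$ triples $\omega_j$ to $V$ one at a time. By (\ref{eq:BinaryCount}), at
least $\binom c2\ge c-1$ of them raise the transcendence degree by $m+1$. For
these items $D_j\ne0$, and their vectors $x_j$ are jointly generic over $V$.

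Let $S$ be a set of such items, and let $v=V\eta\in P$ be orthogonal to $x_j$
for all $j\in S$. Then $b=H\eta$ has $b_j=D_j^{-1}\ip{x_j}{v}=0$ for $j\in S$,
and (\ref{eq:R2}) gives $v\perp M(x_S)$. Hence
$M(x_S)\in P^\perp+\Span(x_S)$, and lemma \ref{lm:Regression} applies with
$T=P$ and $r=c$.
\end{proof}

For polytomous items $\delta$ is too large for this argument, since every free
item may satisfy several conditions. We use lemma \ref{lm:Growth} instead.

\begin{lemma}
\label{lm:Poly}
If $d\ge2$, $r\ge3$ and $c\ge d(r+2d+3)$, then $P$ is $r$-spherical.
\end{lemma}

\begin{proof}
Put $e=d(r-1)$. Lemma \ref{lm:Rank} gives $h\ge c-2d+2$, so
\[
h-e\ge2d(d+1),\qquad 2h-c=h-k\ge2r .
\]
Let $q=\lfloor\delta/(h-e)\rfloor$ and $p=q+r-1$. Since
$\Delta\le Jd(d+1)/2$,
\[
4q\le\frac{2\delta}{d(d+1)}\le J-\frac{h(h+1)}{d(d+1)}\le J-2h\le J-c-2r .
\]
Consequently
\begin{equation}
\label{eq:Room}
m\ge J-c\ge2(p+q)+2 .
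\end{equation}
Fix a set $F$ of $J-c$ free items. Then $n_F\le n-c=m$, so the rows of
$\Lambda_F$ are independent.

\emph{Step 1: the relations (\ref{eq:R2}) span a small space.}
Let $S\subset F$ with $1\le|S|\le r-1$. By (\ref{eq:R2}), the functional
$\eta\mapsto\ip{M(x_S)}{V\eta}$ vanishes on $\ker H_S$. So it equals
$\ip{\gamma_S}{H_S\eta}$ for some $\gamma_S\in E_S$, and $\gamma_S$ has at most
$e$ coordinates. For $A\subset F$ consider
\[
\mathcal L_A=\{(v,y)\in\R^m\times E_A:\ \Lambda_Av=D_Ay\}.
\]
As $\Lambda_A$ has independent rows, $\mathcal L_A$ has dimension $m$ and
projects onto $E_A$. Let $Z_A\subset\mathcal L_A^*$ be spanned by the
functionals
\[
z_S(v,y)=\ip{M(x_S)}{v}-\ip{\gamma_S}{y},\qquad S\subset A,\ 1\le|S|\le r-1 .
\]
The $h$ columns of the pair $(V,H_A)$ lie in $\mathcal L_A$ and are annihilated
by $Z_A$. Choose a basis of $Z_A$ among the $z_S$. Adjoining first the
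corresponding $\gamma_S$ and then the columns, we obtain
\[
\td(V,H_A\mid\Lambda_A,D_A)\le e\dim Z_A+h(m-\dim Z_A).
\]
By lemma \ref{lm:Budget}, the left side is at least $hm-\delta$. Hence
$\dim Z_A\le q$.

\emph{Step 2: any $p$ items of $F$ give a spherical subspace.}
Let $A\subset F$ with $|A|=p$. Restrict the $z_S$ to the subspace
$\{(v,0):\Lambda_Av=0\}$ of $\mathcal L_A$. Step 1 then shows that $W(A)$ and
the rows of $\Lambda_A$ together span at most $n_A+q$ dimensions. By
(\ref{eq:Room}) we have $|F\setminus A|>q$, so $n_A+q<n_F\le m$.

The $n_A-p$ rows of $\Lambda_A$ other than the $x_j$ are generic over $x_A$.
Each of them raises the dimension by one when added to $W(A)$ in turn, because
the span never fills $\R^m$. Hence $\dim W(A)\le p+q$. Also $p+q\le m-r$ by
(\ref{eq:Room}). By lemma \ref{lm:Growth}, $W(A)^\perp$ is $r$-spherical. Its
dimension exceeds $m/2$.

\emph{Step 3: two such subspaces capture $P$.}
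Regard $E_F$ as a subspace of $\mathcal L_F^*$, through the functionals of $y$.
The space $Z_F\cap E_F$ has dimension at most $q$. So there is a set of at most
$q$ items on which none of its nonzero vectors vanishes. Among the other items
of $F$ choose disjoint sets $A_1$ and $A_2$ of size $p$, as (\ref{eq:Room})
allows. Then $Z_F\cap E_{A_1\cup A_2}=0$. By step 2 and lemma \ref{lm:Finite},
the subspace $T=W(A_1)^\perp+W(A_2)^\perp$ is $r$-spherical.

Let $u\in T^\perp=W(A_1)\cap W(A_2)$. For $i=1,2$, the functional
$(v,y)\mapsto\ip uv$ on $\mathcal L_F$ can be written as $z_i+\gamma_i$ with
$z_i\in Z_F$ and $\gamma_i\in E_{A_i}$. The difference $\gamma_1-\gamma_2$ lies
in $Z_F\cap E_{A_1\cup A_2}=0$. As $A_1$ and $A_2$ are disjoint,
$\gamma_1=\gamma_2=0$. So the functional belongs to $Z_F$ and annihilates the
columns of $(V,H_F)$. Thus $u\perp P$, which proves $P\subset T$.
\end{proof}

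It remains to count the parameters when $P$ is confined to a fixed subspace.

\begin{lemma}
\label{lm:Count}
Assume that $d=1$ or $c>2d$. If $P$ lies in a subspace of codimension at least
$s$ that is defined over $\F$, then
\[
\td(N'\mid\Lambda)\le\rho\,\Big(\Delta-\binom{c+1}{2}-cs\Big),
\qquad\text{where }\rho=\frac{h(h+1)}{c(c+1)} .
\]
\end{lemma}

\begin{proof}
In this proof choose $H$ with entries in $\F(N_0,N')$; equations (\ref{eq:HV})
still hold. Adjoin $D$, $N_0$, $N'$, $V$ and $\Lambda$ in this order. The
increments of the transcendence degree are bounded as follows.
\begin{itemize}
\item $D$ adds at most $\sum_j\big(w_jd_j-\binom{w_j}{2}\big)$, since its
blocks are symmetric of ranks $w_j$.
\item $N_0$ adds at most $k(n-w-k)$, since $N_0\subset\ker D$.
\item $N'$ adds at most $h(n-c)=hm$, since $N'\supset N_0$.
\item $V$ adds at most $h(m-s)-\binom{h+1}{2}$, since its columns are
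independent, lie in the given subspace, and have a known Gram matrix.
\item $\Lambda$ adds at most $m(m-h)$, since $\Lambda^\top$ is known on $N'$
and $\Lambda$ is known on $P$.
\end{itemize}
Add these bounds, subtract $\td(\Lambda)=nm$, and use $k(w-h)\ge kw/2$. The
result is
\begin{equation}
\label{eq:Final}
\td(N'\mid\Lambda)\le\sum_j\tfrac12w_j(2d_j+1-k-w_j)-hs-\binom{h+1}{2}.
\end{equation}

We claim that the $j$th summand is at most $\rho\binom{d_j+1}{2}$. If $k=0$,
then $\rho=1$, and the claim follows from $w_j\le d_j$. Let $k\ge1$. Then
$d\ge2$ by lemma \ref{lm:Rank}, so $y=2d_j+1\le c$. If $k\ge y$, the summand is
not positive. Otherwise it is at most $(y-k)^2/8$, while
$\binom{d_j+1}{2}=(y^2-1)/8$, and
\[
\frac{(y-k)^2}{y^2-1}\le\frac{y-k}{y}\cdot\frac{y+1-k}{y+1}
\le\frac{c-k}{c}\cdot\frac{c+1-k}{c+1}=\rho .
\]
This proves the claim. The lemma now follows from (\ref{eq:Final}), because
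$h\ge\rho c$ and $\binom{h+1}{2}=\rho\binom{c+1}{2}$.
\end{proof}

We can now state the main theorem, with $\chi_r$ as in (\ref{eq:Chi}).

\begin{theorem}
\label{th:Ident}
Let $G$ have any latent distribution. If all items are binary, put $r=c$.
Otherwise assume $c>2d$, and put
\[
r=\max\{2,\ \lfloor c/d\rfloor-2d-3\}.
\]
The following holds for every admissible $(a,\Lambda)$ with $\Lambda$ generic,
and hence for almost all admissible pairs.
\begin{enumerate}
\item[(a)] If $\chi_r>0$, the LLS model is identifiable.
\item[(b)] If $\chi_r=0$, it has at most finitely many rivals.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there is a rival, and construct $N'$ and $P$ as above. If $r\le2$,
then $s_r=0$, and we put $T=\R^m$. If $r\ge3$, then $h\ge r$, and $P$ is
$r$-spherical by lemma \ref{lm:Binary} or \ref{lm:Poly}. In that case let $T$
be a maximal $r$-spherical subspace containing $P$. In both cases $T$ is
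defined over $\F$ and has codimension at least $s_r$. Lemma \ref{lm:Count}
gives
\[
0\le\td(N'\mid\Lambda)\le-\rho\chi_r ,
\]
which proves (a).

If $\chi_r=0$, every possible $N'$ is algebraic over $\F(\Lambda)$, so there
are only countably many. If $\Sigma'$ had rank less than $m$, there would be
uncountably many choices of $N'$ between $N_0$ and $\ker\Sigma'$. Hence each
rival equals $a+N'^{\perp}$, and the rivals form a countable set. By
Carath\'eodory's theorem, the mixing distribution on a rival may be taken to
have at most $L_1\cdots L_J$ atoms. So the set of rivals is semialgebraic, by
the Tarski--Seidenberg theorem, and therefore finite.
\end{proof}

The other parameters of LLS analysis are conditional moments. They are
recovered from the subspace in the manner of \citet{KAMT}.

\begin{corollary}
\label{cr:Conditional}
In case (a), let $S$ be a set of items and $\psi$ a polynomial of degree
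$t\ge1$, with $n_S+(t-1)d\le c$. Then $\Expec(\psi(B)\mid X_S=\ell)$ is
identifiable for every pattern $\ell$ of responses to $S$.
\end{corollary}

\begin{proof}
On the identified subspace $a+U$, every affine function is an affine
combination of any $m$ coordinates. Multiply $\prod_{j\in S}\beta_{j\ell_j}$
successively by $t$ affine functions. In each term, express the new factor
through the coordinates of items not yet used. This is possible because the
items already used have at most $n_S+(t-1)d\le c$ coordinates. It follows that
$\Expec\big(\psi(B)\prod_{j\in S}B_{j\ell_j}\big)$ is a known combination of
probabilities of $X$. Divide it by $\Prob(X_S=\ell)$.
\end{proof}


\section{Non-identifiability of LLS models}
\label{sec:NonIdent}

We first show that moments of order greater than $c$ put no constraint on the
subspace. The following lemma is a special case of known results on products of
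linear forms \citep{Berget}; we include a short proof.

\begin{lemma}
\label{lm:Squarefree}
Let $U\subset\R^n$ have dimension $m=n-c$, and let any $m$ coordinates be
independent on $U$. If $t>c$, then no nonzero linear combination of squarefree
monomials of degree $t$ vanishes on $U$.
\end{lemma}

\begin{proof}
We use induction on $n$; the cases $c=0$ and $m=0$ are trivial. Suppose that
$g=g_0+y_ng_1$ vanishes on $U$, where $g_0$ and $g_1$ do not involve $y_n$. The
section $U\cap\{y_n=0\}\subset\R^{n-1}$ satisfies the hypothesis with
codimension $c$, so $g_0=0$. Then $g_1$, of degree $t-1$, vanishes on the
projection of $U$ to $\R^{n-1}$. The projection satisfies the hypothesis with
codimension $c-1$, so $g_1=0$.
\end{proof}

Call a latent distribution \emph{thick} if no nonzero polynomial of degree at
most $J$ vanishes on its support. Every latent distribution with a density is
thick.

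\begin{theorem}
\label{th:NonIdent}
Let $c\ge d$, and let $G$ have a thick latent distribution with $\chi_c<0$.
Then, for almost all admissible $(a,\Lambda)$, there are rivals arbitrarily
close to $a+\im\Lambda$.
\end{theorem}

\begin{proof}
Put $s=s_c$. After rotating $G$, we may assume that the last $m-s$ coordinates
span a $c$-spherical subspace. Write $\theta^0$ for the first $s$ coordinates
of $\theta$, and $\Lambda^0$ for the first $s$ columns of $\Lambda$. By
invariance,
\[
f_t(\theta)=\varphi_t(\theta^0,|\theta|^2)\qquad(t\le c)
\]
for some polynomials $\varphi_t$.

\emph{Step 1: moving the loadings.}
Let $\Psi$ send a matrix $\Lambda$ of rank $m$ to the pair consisting of
$\im\Lambda^0$ and the entries of $\Lambda\Lambda^\top$ outside the diagonal
blocks. This map is real analytic, so it has locally constant rank outside a
null set. Take $\Lambda$ generic and outside this set. Near $\Lambda$, the
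fibre of $\Psi$ is a manifold of dimension at least
\[
nm-s(n-s)-\binom{n+1}{2}+\Delta=\binom s2+\binom{m-s}{2}-\chi_c .
\]
The points $\Lambda'$ of the fibre with
$\Lambda'\Lambda'^\top=\Lambda\Lambda^\top$ form an orbit of
$O(s)\times O(m-s)$, of dimension $\binom s2+\binom{m-s}{2}$. Since $\chi_c<0$,
the fibre contains a sequence $\Lambda'\to\Lambda$ along which the
block-diagonal matrix $\Lambda\Lambda^\top-\Lambda'\Lambda'^\top$ is nonzero.
Then $\im\Lambda'\ne\im\Lambda$, because $\im\Lambda\cap E_j=0$ for all $j$.
Moreover $\Lambda^0=\Lambda'^{\,0}R$ for $s\times s$ matrices $R$ tending to
the identity.

\emph{Step 2: moving the moments.}
Let $\mathcal I\subset\R[\xi]$, $\xi\in\R^n$, be the ideal generated by the
products of two coordinates of the same item, squares included. The observed
moments of order $t$ are given by the class of $f_t(\Lambda^\top\xi)$ modulo
$\mathcal I$. For $1\le t\le J$ we seek forms $f'_t\to f_t$ of degree $t$ with
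\begin{equation}
\label{eq:Match}
f'_t(\Lambda'^\top\xi)\equiv f_t(\Lambda^\top\xi)\pmod{\mathcal I}.
\end{equation}
For $t\le c$, take $f'_t(\theta)=\varphi_t(R^\top\theta^0,|\theta|^2)$. Then
(\ref{eq:Match}) holds because
$|\Lambda'^\top\xi|^2-|\Lambda^\top\xi|^2\in\mathcal I$.

For $t>c$, consider the linear map $f\mapsto f(\Lambda^\top\xi)$ from the forms
of degree $t$ to the degree $t$ part of $\R[\xi]/\mathcal I$. It sends
$\ip{g}{\theta}^t$ to $\ip{\Lambda g}{\xi}^t$. The coefficients of the latter
are $t!$ times distinct squarefree monomials in $\Lambda g$. By lemma
\ref{lm:Squarefree} they satisfy no linear relation, so the map is onto. For
$\Lambda'$ near $\Lambda$ it remains onto and has a right inverse depending
continuously on $\Lambda'$. This provides the required $f'_t$.

\emph{Step 3: restoring positivity.}
We perturb the density, a device also used by \citet{CuiXu}. By thickness, the
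Gram matrix of the monomials in $G$ of degree at most $J$ is nonsingular. So
there is a unique polynomial $\psi$ of degree at most $J$ with
$\Expec\psi(G)=1$ and
\[
\Expec\big(\psi(G)\ip{\theta}{G}^t\big)=f'_t(\theta)\qquad(1\le t\le J).
\]
As $\Lambda'\to\Lambda$, it tends to $1$ uniformly on the compact support of
$G$. So eventually $\psi$ is the density, with respect to the law of $G$, of a
random vector $G'$. Eventually also $B'=a+\Lambda'G'$ takes values in $\SL$. By
(\ref{eq:Match}), $B'$ and $B$ give the same distribution of $X$.
\end{proof}

Together, theorems \ref{th:Ident} and \ref{th:NonIdent} give

\begin{corollary}
\label{cr:Binary}
Let all $J$ items be binary, let $c=J-K+1$, and fix a thick latent
distribution. For almost all admissible $(a,\Lambda)$, the number of rivals is
\[
\begin{cases}
\text{zero}     &\text{if }\ \binom{c+1}{2}+c\,s_c>J,\\[2pt]
\text{finite}   &\text{if }\ \binom{c+1}{2}+c\,s_c=J,\\[2pt]
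\text{infinite} &\text{if }\ \binom{c+1}{2}+c\,s_c<J.
\end{cases}
\]
The same holds for polytomous items, with $\sum_j\binom{L_j}{2}$ in place of
$J$ and $c=|L|-J-K+1$, whenever $c>2d$ and $s_r=s_c$ for the $r$ of theorem
\ref{th:Ident}.
\end{corollary}


\section{Examples}
\label{sec:Examples}

For a spherically symmetric $G$ all $s_r$ vanish. The threshold is then
$\binom{c+1}{2}>\Delta$, which for binary items is the Ledermann bound.

Next let $G$ have independent coordinates, exactly $s$ of which have a nonzero
cumulant of some order between $3$ and $r$. Then $s_r=s$ if $s<m$, and
$s_r\ge m-1$ if $s=m$. To see this, note that moments may be replaced by
cumulants in the definition of $s_r$. The other $m-s$ coordinates therefore
span an $r$-spherical subspace. Conversely, suppose that an infinitesimal
rotation $\Omega$ preserves a form $\sum_i\kappa_i\theta_i^t$ with $t\ge3$.
Then $\sum_{i\ne j}\kappa_i\Omega_{ij}\theta_i^{t-1}\theta_j=0$. These
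monomials are distinct, so the $i$th row of $\Omega$ vanishes when
$\kappa_i\ne0$. Hence every $r$-spherical subspace of dimension at least $2$ is
orthogonal to the $s$ distinguished coordinates.

Now let $G$ take $K$ affinely independent values $g_i$, with any positive
probabilities $\pi_i$. The vectors $u_i=\sqrt{\pi_i}\,(1,g_i)$ are an
orthonormal basis of $\R^K$, and
\[
\Expec(\theta_0+\ip{\theta}{G})^3
=\sum_i\pi_i^{-1/2}\ip{u_i}{(\theta_0,\theta)}^3 .
\]
By the previous computation no infinitesimal rotation preserves this form, so
$s_3\ge m-1$. The same holds for every Dirichlet distribution with parameters
$\alpha_1,\dots,\alpha_K$. Its second and third central moments are positive
multiples of those of the distribution on the vertices with
$\pi_i\propto\alpha_i$.

For binary items, $s_c\ge m-1$ gives $\chi_c\ge\frac12c(c-3)+(c-1)m$, which is
positive for $c\ge3$. For $c\le2$ and $J\ge4$ we always have $\chi_c<0$. So the
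exact range for each Dirichlet distribution is $K\le J-2$. The uniform
distribution on a cube has $s_3=0$ and $s_4\ge m-1$, so for $J\ge7$ its exact
range is $K\le J-3$.

Finally, take $J=1000$ binary items, as in the simulations of \citet{KAMT}.
Their bound (\ref{eq:Old}) gives $K\le500$. Let $G$ consist of $s$ independent
skewed coordinates and an independent spherical part. The largest identifiable
dimension is as follows.
\[
\begin{array}{c|cccccc}
s & 0 & 10 & 50 & 100 & 200 & 332\\ \hline
K & 956 & 965 & 984 & 991 & 996 & 998
\end{array}
\]
If $G$ has a density, identifiability fails at the next value of $K$ in every
column.


\section{Discussion}
\label{sec:Discussion}

Under the hypotheses of theorem \ref{th:Ident}, rotational symmetry is the only
obstacle to identifiability. Between the Ledermann bound and nearly full
dimension, the threshold is set by how many directions escape that symmetry.
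Normality and independence play no special role.

The order of the quantifiers matters: the latent distribution is fixed first,
and the loadings are then generic. If $K-1\ge n/2$, no subspace meeting the
interior of $\SL$ is identifiable for all mixing distributions at once. Indeed,
choose $c$ coordinates that are independent on $N$. Let $D$ be diagonal, with
entries $-1$ at these coordinates and small positive entries elsewhere. Then
$D$ is negative definite on $N$ and positive definite on the $D$-orthogonal
complement of $N$. Hence $D=\Sigma-\Sigma'$ with $\Sigma$ and $\Sigma'$
positive semidefinite, $\ker\Sigma=N$, and $\Sigma'$ of rank $c\le m$ with
$\im\Sigma'\ne U$. For small $\epsilon$, take two mixing distributions with a
common mean whose moments up to order $J$ are those of normal laws with
covariances $\epsilon\Sigma$ and $\epsilon\Sigma'$. They give the same
distribution of $X$. In view of remark \ref{rm:Old}, the bound (\ref{eq:Old})
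is thus within $d-1$ of the best one for that uniform notion of
identifiability.

Consistent estimation is possible wherever the model is identifiable. The pairs
consisting of an $m$-dimensional affine subspace and a mixing distribution on
it form a compact set, on which the response probabilities are continuous.
Choose a pair whose probabilities are closest to the observed frequencies.
Almost surely, every limit point of these pairs reproduces the true
distribution of $X$, so the estimated subspace converges to the true one. We
make no claim about computing this estimator efficiently.

Some cases remain open. For polytomous items theorem \ref{th:Ident} needs
$c>2d$, and the two theorems leave a gap when $\chi_r\le0\le\chi_c$ with
$s_r<s_c$. The gap does not arise for spherical distributions. Nor does it
arise when $s_3=s_c$ and $c\ge2d(d+3)$. When $\chi_r=0$ we have not determined
whether rivals exist. Lastly, for distributions that are not thick, positivity
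may identify the model even though $\chi_c<0$.


\end{document}
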